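# A small-gain condition on the overlaps for composing symbolic safety controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety controllers synthesized on overlapping symbolic subsystems may all have nonempty domains while their composition has an empty one. We study when such a conflict can occur, for box-shaped safe sets, grid partitions and interval over-approximations of reachable sets. To a decomposition and a matrix of Lipschitz gains we associate a number, the overlap gain, which is computable by linear programming. If it is below one, conflicts are impossible and a state of the composed domain can be found by local computations. If it is above one, some linear system with the same decomposition and gain bounds has a conflict on an unbounded grid. For acyclic decompositions and long nearest-neighbor rings, the overlap gain is a spectral radius, and the threshold is sharp already for finite symbolic models. For dynamics that need not be continuous, we characterize the dependency graphs that exclude conflicts. Finally, for every fixed rational overlap gain above one, deciding whether the composed domain is nonempty is NP-complete.

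## I. Introduction

Symbolic control replaces a continuous system by a discrete model on which controllers are computed automatically [2]. The size of this model grows exponentially with the dimension, which has motivated methods that treat one subsystem at a time [3]–[5]. Meyer, Girard and Witrant [1] reduce the conservatism of such methods by letting subsystems overlap: a subsystem may model state variables that another one controls. A related decomposition is used in [6] for abstraction refinement.

Overlaps create a new way to fail. The composed controller is defined only at states whose projections lie in all the local domains, so it may be empty although every local synthesis has succeeded. We call this a *conflict*. The possibility is noted in [1, Remark 5], but to our knowledge it has not been studied. It matters for scalability, because searching for one state of the composed domain is a global constraint satisfaction problem.

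Several lines of work come close. For subsystems that share states but are dynamically self-contained, global reachable or invariant sets can be written as intersections of local ones [7], [8]. These formulas do not say when the intersection is nonempty. In database theory, nonempty relations on an acyclic scheme have a nonempty join if they have the same projections on their overlaps [9], but local safety domains need not have the same projections. Small-gain conditions are used to prove stability of networks [10] and to compose abstractions [3]. They constrain the loops of the whole interconnection, whereas the condition below involves only the overlaps.

In this paper, we ask when the success of all local syntheses implies the success of their composition. We work with box-shaped safe sets, grids and interval over-approximations, as in the experiments of [1]. The answer is expressed by an *overlap gain* $\lambda^*$. It is below one when each pairwise overlap has a small-gain vector and these vectors jointly satisfy triangle inequalities. We prove the following.

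- If $\lambda^*<1$, there is no conflict, whatever the box, the grid and the local controllers (Theorem 6). The system need not be stable, monotone or linear.
- If $\lambda^*>1$, some linear system with the given decomposition and gain bounds has a conflict (Theorem 7). This converse uses an unbounded grid. For acyclic decompositions and long nearest-neighbor rings, a piecewise affine system on a finite grid suffices (Corollary 10).
- If only the dependency graph is prescribed and discontinuities are allowed, conflicts are excluded exactly when its adjacency matrix has overlap gain zero (Theorem 11).
- For each fixed rational $\lambda^*>1$, nonemptiness of the composed domain is NP-complete (Proposition 12).

The conflicts in the converse results become conflicts of the *maximal* local controllers after one private state is added to each subsystem (Lemma 2).

Section II recalls the framework. Section III proves the sufficient condition and Section IV the converse results. Section V deals with complexity, and Section VI gives three examples.

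## II. Preliminaries

### A. System description

We consider a system

$$x(t+1)\in F(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathcal U, \tag{1}$$

where $F$ has nonempty values. The state has components $x_i\in\mathbb R^{n_i}$, indexed by a finite set $I$. For $Z\subseteq I$, the projection on the components in $Z$ is denoted by $\pi_Z$ or by a subscript $Z$. We are given a safe set $\mathcal X$ and over-approximations $\overline F(\mathcal X',\mathcal U')\supseteq F(\mathcal X',\mathcal U')$ of the reachable sets from nonempty $\mathcal X'$ and $\mathcal U'$.

A *box* is a nonempty product of closed intervals, possibly unbounded.

**Assumption 1.** *The set $\mathcal X$ and all values of $\overline F$ are boxes. Each side of $\mathcal X$ is partitioned into intervals of length at least $h>0$.*

The *interval hull* is the over-approximation given by the smallest box containing the reachable set. If $\mathcal X$ is bounded, the partitions are finite, as in [1]. Otherwise they may be countable, as in [11].

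We write $\|\cdot\|$ for the maximum norm and $\mathrm{sat}$ for the projection of $\mathbb R$ onto $[-1,1]$. For a matrix $L$ indexed by $I$, the principal submatrix on $Z$ is $L_Z$. Its spectral radius is $\rho(L_Z)$, with $\rho(L_\emptyset)=0$.

### B. Symbolic subsystems and safety controllers

We recall the construction of [1]. Let $\Sigma=\{1,\dots,m\}$. A *decomposition* gives each $\sigma\in\Sigma$ a set $I_\sigma\subseteq I$ of modeled components and a set $I^c_\sigma\subseteq I_\sigma$ of controlled components. The sets $I_\sigma^c$ partition $I$. The input is split as $u=(u_1,\dots,u_m)\in\prod_\sigma\mathcal U_\sigma=\mathcal U$. Subsystem $\sigma$ chooses $u_\sigma$ in a finite nonempty set $\mathcal V_\sigma\subseteq\mathcal U_\sigma$, and we put $\mathcal V=\prod_\sigma\mathcal V_\sigma$.

The states of the symbolic subsystem $S_\sigma$ are the cells of the product partition of $\mathcal X_{I_\sigma}$, together with an unsafe state $Out_\sigma$. For a cell $s$ and $u_\sigma\in\mathcal V_\sigma$, let

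$$\Phi_\sigma(s,u_\sigma)=\overline F\big(\mathcal X\cap\pi_{I_\sigma}^{-1}(s),\{v\in\mathcal U\mid v_\sigma=u_\sigma\}\big),$$

$$B_\sigma(s,u_\sigma)=\pi_{I_\sigma}(\Phi_\sigma(s,u_\sigma))\cap\mathcal X_{I_\sigma}.$$

The cells meeting $B_\sigma(s,u_\sigma)$ are successors of $(s,u_\sigma)$. The state $Out_\sigma$ is a successor if $B_\sigma(s,u_\sigma)$ is empty or if $\pi_{I^c_\sigma}(\Phi_\sigma(s,u_\sigma))\not\subseteq\mathcal X_{I^c_\sigma}$.

Let $C_\sigma$ map cells to subsets of $\mathcal V_\sigma$. Its *domain* $\mathcal D_\sigma$ is the union of the cells on which it is nonempty. It is a *safety controller* if, whenever $u_\sigma\in C_\sigma(s)$,

$$\pi_{I^c_\sigma}(\Phi_\sigma(s,u_\sigma))\subseteq\mathcal X_{I^c_\sigma}\quad\text{and}\quad\emptyset\ne B_\sigma(s,u_\sigma)\subseteq\mathcal D_\sigma. \tag{2}$$

The pointwise union of all safety controllers is the maximal one, $C_\sigma^*$. The composition of local safety controllers applies them simultaneously. Its domain is

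$$\mathcal D_c=\{x\in\mathcal X\mid x_{I_\sigma}\in\mathcal D_\sigma\text{ for all }\sigma\in\Sigma\}.$$

For finite subsystems, the composition of the $C^*_\sigma$ keeps in $\mathcal D_c$ every trajectory of (1) that starts there [1, Theorems 3 and 5].

### C. Conflicts

**Definition 1.** *A conflict is a family of safety controllers $(C_\sigma)_{\sigma\in\Sigma}$ with $\mathcal D_\sigma\neq\emptyset$ for all $\sigma$ and $\mathcal D_c=\emptyset$.*

Excluding conflicts excludes them for the maximal controllers in particular. The next lemma goes in the other direction without changing any overlap.

**Lemma 2.** *Under Assumption 1 and with interval hulls, let $(C_\sigma)$ be a conflict. One can add to each subsystem a scalar controlled component, modeled in no other subsystem and acting on no other component, so that the maximal controllers form a conflict.*

*Proof.* Add $w_\sigma^+=\mathrm{dist}(x_{I_\sigma},\mathcal D_\sigma)$, with safe interval $[-h,0]$ forming a single cell. On the cells of $\mathcal D_\sigma$ we have $w_\sigma^+=0$, so $C_\sigma$ still satisfies (2). Any other cell has an interior point, at which $w_\sigma^+>0$, so it leads to $Out_\sigma$ under every input. The new maximal domain is therefore $\mathcal D_\sigma\times[-h,0]$. ∎

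## III. Composition without conflicts

### A. Overlap gain

A *selection* of $F$ is a map $f:\mathcal X\times\mathcal V\to\mathbb R^n$ with $f(x,u)\in F(x,u)$. For a system with disturbances, one obtains a selection by fixing the disturbance. Given a nonnegative matrix $L$ indexed by $I$, we say that (1) *has gains $L$* if some selection satisfies

$$\|f_i(x,u)-f_i(y,u)\|\le\sum_{j\in I}L_{ij}\|x_j-y_j\| \tag{3}$$

for all $i\in I$, $x,y\in\mathcal X$ and $u\in\mathcal V$.

Let $\Sigma_i=\{\sigma\mid i\in I_\sigma\}$ be the set of subsystems that model component $i$. A *pair* is a two-element set $e=\{\sigma,\tau\}\subseteq\Sigma$, and its *overlap* is $I_e=I_\sigma\cap I_\tau$. Thus $i\in I_e$ if and only if $e\subseteq\Sigma_i$. For a pseudometric $d$, we write $d(e)=d(\sigma,\tau)$.

**Definition 3.** *The overlap gain $\lambda^*(L)$ of a decomposition is the infimum of the $\lambda\geq0$ for which there are metrics $d_i$ on $\Sigma_i$, $i\in I$, such that*

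$$\sum_{j\in I_e}L_{ij}\,d_j(e)\le\lambda\,d_i(e)\qquad\text{for every pair }e\text{ and every }i\in I_e. \tag{4}$$

For a fixed pair, (4) is an ordinary small-gain inequality on its overlap. Different pairs interact only through the triangle inequalities.

**Remark 1.** An entry $L_{ij}$ matters only if at least two subsystems model both $i$ and $j$. In particular, the extension in Lemma 2, which is Lipschitz, leaves $\lambda^*$ unchanged.

### B. Synchronizing the subsystems

We let each subsystem run from a state of its own domain, and use the nondeterminism of the abstractions to bring the copies of each shared variable together. This is in the spirit of synchronization by a common drive [12]. The additional difficulty is that one copy must approach several others at once. We handle it with the classical one-dimensional Lipschitz selection lemma, whose proof is McShane's formula [13].

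**Lemma 4.** *Let $d$ be a pseudometric on a finite set $T$, and let $J_\sigma$, $\sigma\in T$, be nonempty closed intervals. Suppose that for all $\sigma,\tau$ there are $p\in J_\sigma$ and $q\in J_\tau$ with $|p-q|\le d(\sigma,\tau)$. Then there are $z_\sigma\in J_\sigma$ with $|z_\sigma-z_\tau|\le d(\sigma,\tau)$ for all $\sigma,\tau$.*

*Proof.* After intersecting with a compact interval that contains the finitely many points $p,q$, we may assume $J_\sigma=[a_\sigma,b_\sigma]$. Then $a_\sigma\le b_\tau+d(\sigma,\tau)$ for all $\sigma,\tau$. Hence

$$z_\sigma=\min_{\tau\in T}\,\big(b_\tau+d(\sigma,\tau)\big)$$

lies in $J_\sigma$. The bound on $|z_\sigma-z_\tau|$ follows from the triangle inequality. ∎

Fix safety controllers with nonempty domains. A *configuration* is a family $(x^\sigma)_{\sigma\in\Sigma}$ with $x^\sigma\in\mathcal D_\sigma$. For each pair $e=\{\sigma,\tau\}$, choose two *completions* $y^{e,\sigma},y^{e,\tau}\in\mathcal X$ such that

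$$y^{e,\sigma}_{I_\sigma}=x^\sigma,\qquad y^{e,\tau}_{I_\tau}=x^\tau,\qquad y^{e,\sigma}_j=y^{e,\tau}_j\ \text{ for }j\notin I_e. \tag{5}$$

They exist because $\mathcal X$ is a product and, outside $I_e$, at most one of $x^\sigma$ and $x^\tau$ prescribes a value.

**Lemma 5.** *Under Assumption 1, let $f$ be a selection, $(x^\sigma)$ a configuration, and $d_i$ pseudometrics on $\Sigma_i$. Suppose that*

$$\|f_i(y^{e,\sigma},u)-f_i(y^{e,\tau},u)\|\le d_i(e)$$

*for all $e=\{\sigma,\tau\}$, $i\in I_e$ and $u\in\mathcal V$. Then there is a configuration $(z^\sigma)$ with $\|z_i^\sigma-z_i^\tau\|\le d_i(\sigma,\tau)$ for all $i\in I$ and $\sigma,\tau\in\Sigma_i$.*

*Proof.* Let $s_\sigma$ be the cell of $x^\sigma$. Choose $u_\sigma\in C_\sigma(s_\sigma)$ and let $u=(u_1,\dots,u_m)$. By (2), the set $B^\sigma=B_\sigma(s_\sigma,u_\sigma)$ is a box contained in $\mathcal D_\sigma$.

Let $\Pi$ be the coordinatewise projection of $\mathbb R^n$ onto $\mathcal X$. We claim that

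$$\xi\in\Phi_\sigma(s_\sigma,u_\sigma)\ \Longrightarrow\ \Pi(\xi)_{I_\sigma}\in B^\sigma. \tag{6}$$

Indeed, take $b\in B^\sigma$. Each coordinate of $\Pi(\xi)_{I_\sigma}$ lies between the corresponding coordinates of $\xi_{I_\sigma}$ and $b$. Both of these points belong to the box $\pi_{I_\sigma}(\Phi_\sigma(s_\sigma,u_\sigma))$, which proves (6).

Let $e=\{\sigma,\tau\}$. We have $f(y^{e,\sigma},u)\in\Phi_\sigma(s_\sigma,u_\sigma)$, and likewise for $\tau$. The map $\Pi$ is 1-Lipschitz in each coordinate. By (6), for every scalar coordinate of a component $i\in I_e$, the corresponding sides of $B^\sigma$ and $B^\tau$ contain points at distance at most $d_i(e)$.

Apply Lemma 4 to each scalar coordinate of each component $i$, with $T=\Sigma_i$. Since $B^\sigma$ is a product, the selected values form a point $z^\sigma\in B^\sigma\subseteq\mathcal D_\sigma$. ∎

**Theorem 6.** *Under Assumption 1, suppose that (1) has gains $L$ with $\lambda^*(L)<1$. Then there is no conflict. In particular, the composition of the maximal controllers has a nonempty domain if and only if every $C_\sigma^*$ has one.*

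*Proof.* Choose $\lambda\in(0,1)$ and metrics satisfying (4). Given safety controllers with nonempty domains, take any configuration. For some $\kappa>0$,

$$\|x_i^\sigma-x_i^\tau\|\le\kappa\,d_i(\sigma,\tau)\qquad\text{for all }i\in I,\ \sigma,\tau\in\Sigma_i. \tag{7}$$

For $e=\{\sigma,\tau\}$ and $i\in I_e$, relations (3), (5) and (4) give

$$\|f_i(y^{e,\sigma},u)-f_i(y^{e,\tau},u)\|\le\kappa\sum_{j\in I_e}L_{ij}d_j(e)\le\kappa\lambda\,d_i(e).$$

Lemma 5 therefore yields a configuration satisfying (7) with $\kappa\lambda$ in place of $\kappa$. Repeat this step $t$ times, with $t$ large enough that

$$\kappa\lambda^t d_i(e)<h\qquad\text{for all }e\text{ and }i\in I_e. \tag{8}$$

Let $s_\sigma$ be the cells of the resulting configuration.

Two numbers at distance less than $h$ lie in equal or adjacent grid intervals. In each scalar coordinate, the closures of the sides of the cells $s_\sigma$ thus meet pairwise. By Lemma 4 with $d=0$, they have a common point. Hence some $\bar x\in\mathcal X$ has $\bar x_{I_\sigma}$ in the closure of $s_\sigma$ for every $\sigma$.

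One more step removes the closures. Choose $u_\sigma\in C_\sigma(s_\sigma)$ for all $\sigma$. Since $f(\cdot,u)$ is continuous and $\Phi_\sigma(s_\sigma,u_\sigma)$ is closed, $f(\bar x,u)\in\Phi_\sigma(s_\sigma,u_\sigma)$ for every $\sigma$. By (6) and (2), $\Pi(f(\bar x,u))\in\mathcal D_c$. ∎

**Remark 2.** Implication (6) relies on a particular feature of [1]: an input is declared unsafe when $B_\sigma$ is empty, even if the controlled components remain safe. It also relies on the use of boxes. Theorem 6 fails for exact reachable sets, as shown in Section VI.

## IV. Converse results

The counterexamples of this section use interval hulls and singleton input sets, so we omit the input from their notation.

### A. Arbitrary decompositions

We use the theorem of Iri and of Onaga and Kakusho [14, Ch. 70] in the following form. Consider a finite complete undirected graph with capacities $c_e\geq0$ on its edges and demands $r_g\geq0$ between pairs $g$ of vertices. The demands can be routed simultaneously by fractional flows on simple paths, within the capacities, if and only if

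$$\sum_e c_e\ell_e\geq\sum_g r_g\,\mathrm{dist}_\ell(g)$$

for all edge lengths $\ell\geq0$. Here $\mathrm{dist}_\ell$ is the shortest-path distance.

**Theorem 7.** *Let a decomposition and a nonnegative matrix $L$ satisfy $\lambda^*(L)>1$. There is a linear system $x^+=Ax$ with gains $L$ and dimensions $n_i=\max\{1,\binom{|\Sigma_i|}{2}\}$ that has a conflict for $\mathcal X=\mathbb R^n$ and every uniform grid.*

*Proof.* Put $\lambda=\lambda^*(L)$. We construct one linear function $Q_\sigma$ per subsystem. These functions sum to zero, and each is multiplied by $\lambda$ at every time step.

*Duality.* No family of pseudometrics satisfies all the inequalities (4) strictly. Otherwise it would consist of metrics and would satisfy (4) with a smaller constant. The vectors

$$\Big(\sum_{j\in I_e}L_{ij}d_j(e)-\lambda d_i(e)\Big)_{e,\ i\in I_e},$$

obtained from families of pseudometrics, therefore form a convex cone disjoint from the open negative orthant. By separation, there are weights $\mu_{i,e}\geq0$, not all zero, whose inner product with every such vector is nonnegative.

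For $j\in I_e$, set $c_{j,e}=\sum_{i\in I_e}\mu_{i,e}L_{ij}$. Taking all pseudometrics but one equal to zero gives

$$\sum_{e\subseteq\Sigma_j}c_{j,e}\,d(e)\geq\lambda\sum_{e\subseteq\Sigma_j}\mu_{j,e}\,d(e)$$

for every $j$ and every pseudometric $d$ on $\Sigma_j$. Since $\mathrm{dist}_\ell$ is a pseudometric bounded by $\ell$, the routing theorem applies to the complete graph on $\Sigma_j$.

For a pair $g\subseteq\Sigma_j$, let $P_{j,g}$ be the set of simple paths in $\Sigma_j$ from $\min g$ to $\max g$. We obtain weights $\varphi_{j,p}\geq0$ with

$$\sum_{p\in P_{j,g}}\varphi_{j,p}=\lambda\mu_{j,g},\qquad\sum_{g}\ \sum_{p\in P_{j,g},\ p\ni e}\varphi_{j,p}\le c_{j,e}. \tag{9}$$

*Dynamics.* Let $\partial e\in\mathbb R^\Sigma$ be equal to $1$ at $\min e$, to $-1$ at $\max e$, and to $0$ elsewhere. Let $\epsilon_{p,e}$ be $1$ if $p$ traverses $e$ from $\min e$ to $\max e$, $-1$ if it traverses $e$ in the other direction, and $0$ otherwise. Then

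$$\sum_e\epsilon_{p,e}\,\partial e=\partial g\qquad\text{for }p\in P_{j,g}. \tag{10}$$

Give component $i$ one coordinate $x_{i,e}$ for each pair $e\subseteq\Sigma_i$. If there is no such pair, give it a single coordinate whose next value is $0$. Define

$$\psi_{j,e}(x_j)=\frac1{c_{j,e}}\sum_g\sum_{p\in P_{j,g}}\epsilon_{p,e}\,\varphi_{j,p}\,x_{j,g},\qquad(Ax)_{i,e}=\sum_{j\in I_e}L_{ij}\,\psi_{j,e}(x_j).$$

If $c_{j,e}=0$, the double sum vanishes by (9), and we set $\psi_{j,e}=0$. By (9), $|\psi_{j,e}(x_j)|\le\|x_j\|$, so the system has gains $L$.

Let $Q(x)=\sum_{i,e}\mu_{i,e}\,x_{i,e}\,\partial e\in\mathbb R^\Sigma$. Its entries satisfy $\sum_\sigma Q_\sigma=0$. They are not all identically zero, because $\mu\neq0$. By (9) and (10),

$$Q(Ax)=\sum_{j,e}c_{j,e}\,\psi_{j,e}(x_j)\,\partial e=\sum_{j,g}\sum_{p\in P_{j,g}}\varphi_{j,p}\,x_{j,g}\,\partial g=\lambda Q(x). \tag{11}$$

*Controllers.* The function $Q_\sigma$ involves only coordinates $(i,e)$ with $\sigma\in e$. These coordinates are modeled in $S_\sigma$, and their next values depend only on components in $I_e\subseteq I_\sigma$.

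Let $h$ be the grid step and $K$ the largest row sum of $L$. Let $q>0$ bound the sum of the absolute values of the coefficients of each $Q_\sigma$. If $x_{I_\sigma}$ lies in a cell $s$ and $\xi\in\Phi_\sigma(s)$, then $|\xi_{i,e}-(Ax)_{i,e}|\le Kh$ whenever $\sigma\in e$. By (11), every point $z$ of a successor cell of $s$ satisfies

$$Q_\sigma(z)\geq\lambda Q_\sigma(x)-q(K+1)h.$$

Put $M=q(K+1)h/(\lambda-1)>0$. If $Q_\sigma\not\equiv0$, let $\mathcal D_\sigma$ be the union of the cells on which $Q_\sigma\geq M$ everywhere. This set is nonempty, and the last inequality shows that (2) holds on it. If $Q_\sigma\equiv0$, let $\mathcal D_\sigma$ be the whole space. A point of $\mathcal D_c$ would satisfy $\sum_\sigma Q_\sigma\geq M>0$, which is impossible. ∎

**Remark 3.** Here the extension of Lemma 2 can be taken linear. For each $\sigma$ with $Q_\sigma\not\equiv0$, add $w_\sigma^+=Q_\sigma(x)$ with safe interval $[M,\infty)$. The maximal local domain is then $\mathcal D_\sigma\times[M,\infty)$.

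### B. Particular case: acyclic and circular decompositions

Theorem 7 uses infinitely many cells. We now return to finite subsystems. Let

$$\rho_2(L)=\max_e\rho(L_{I_e}),\qquad Z_\sigma=I_\sigma\cap\bigcup_{\tau>\sigma}I_\tau,$$

with $\rho_2(L)=0$ if $m=1$. We distinguish two cases.

- In the *acyclic case*, the subsystems can be numbered so that, for each $\sigma<m$, the set $Z_\sigma$ is contained in some $I_\tau$ with $\tau>\sigma$. This is the running intersection property of [9], and $L$ is arbitrary.
- In the *circular case*, $I=\Sigma=\mathbb Z/N\mathbb Z$ and $I_\sigma=\{\sigma-r,\dots,\sigma+r\}$, with $r\geq1$ and $N\geq4r+2$. Moreover $L_{ij}=0$ unless $j\in\{i-1,i,i+1\}$.

**Proposition 8.** *For every decomposition and every nonnegative matrix $L$,*

$$\rho_2(L)\le\lambda^*(L)\le\max_\sigma\rho(L_{Z_\sigma})\le\max_\sigma\rho(L_{I_\sigma})\le\rho(L).$$

*In the acyclic and circular cases, $\lambda^*(L)=\rho_2(L)$.*

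*Proof.* For a fixed pair $e$, (4) provides a positive vector $v$ with $L_{I_e}v\le\lambda v$. This gives the first inequality. The last two follow from the monotonicity of the spectral radius of nonnegative matrices.

Fix $\lambda>0$. Call $T\subseteq\Sigma$ *feasible* if there are metrics on the sets $T\cap\Sigma_i$ that satisfy (4) for the pairs in $T$. Singletons are feasible. We claim that the union of two disjoint feasible sets $T,T'$ is feasible if

$$\rho(L_Z)<\lambda,\qquad\text{where }Z=\Big(\bigcup_{\sigma\in T}I_\sigma\Big)\cap\Big(\bigcup_{\tau\in T'}I_\tau\Big).$$

Indeed, $v=(\lambda\,\mathrm{Id}-L_Z)^{-1}\mathbf 1$ is positive and satisfies $L_Zv\le\lambda v$. Multiply the metrics of $T$ and $T'$ by a common small factor, so that $d_i\le v_i$ for $i\in Z$. Set $d_i(\sigma,\tau)=v_i$ for $\sigma\in T\cap\Sigma_i$ and $\tau\in T'\cap\Sigma_i$. Each new triangle has two sides equal to $v_i$ and a third at most $v_i$, so the $d_i$ are metrics. Each new pair has $I_e\subseteq Z$, so (4) holds. This proves the claim.

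Adding the subsystems one at a time, in the order $m,m-1,\dots,1$, gives the second inequality. In the acyclic case, each nonempty $Z_\sigma$ is a pairwise overlap, so $\lambda^*=\rho_2$.

In the circular case, let $\lambda>\rho_2(L)$ and $k=\lfloor N/2\rfloor$. Take $T=\{1,\dots,k\}$ and $T'=\{k+1,\dots,N\}$. Both sets have at least $2r+1$ elements, so the subsystems of each one cover a proper arc of the ring. Each family is therefore acyclic, hence feasible. For these two families,

$$Z=\{1-r,\dots,r\}\cup\{k+1-r,\dots,k+r\}.$$

The two arcs are the overlaps of $\{N,1\}$ and $\{k,k+1\}$. They are disjoint and not adjacent, so $L_Z$ is block diagonal and $\rho(L_Z)\le\rho_2(L)<\lambda$. By the claim, $\Sigma$ is feasible. ∎

**Proposition 9.** *For any decomposition, if $\rho_2(L)>1$, then some monotone piecewise affine system with gains $L$ has a conflict. Its components are scalar, its safe set is compact, and each component has at most three cells.*

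*Proof.* Let $e=\{\sigma,\tau\}$ satisfy $\eta=\rho(L_{I_e})>1$. Take a nonnegative eigenvector $v$ of $L_{I_e}$ for $\eta$, and let $Z$ be its support. For $i\in Z$, set

$$x_i^+=v_i\,\mathrm{sat}\Big(v_i^{-1}\sum_{j\in Z}L_{ij}x_j\Big).$$

Partition the safe interval $[-v_i,v_i]$ into $[-v_i,-v_i/\eta]$, $(-v_i/\eta,v_i/\eta)$ and $[v_i/\eta,v_i]$. For $i\notin Z$, set $x_i^+=0$ and use the single cell $[-1,1]$. This system has gains $L$ and takes its values in $\mathcal X$.

If all components of $Z$ lie in their upper cells, then $x_Z^+=v_Z$. These states form a domain for $S_\sigma$. In the same way, the lower cells form a domain for $S_\tau$. Give the other subsystems their full safe sets as domains. Then $\mathcal D_c=\emptyset$. ∎

Theorem 6 and Propositions 8 and 9 give the following.

**Corollary 10.** *Consider the acyclic or the circular case. If $\rho_2(L)<1$, no system with gains $L$ satisfying Assumption 1 has a conflict. If $\rho_2(L)>1$, some such system with a compact safe set and finite subsystems has one.*

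### C. Discontinuous dynamics

Let $G$ be a directed graph on $I$, with loops allowed. We say that (1) *has graph $G$* if, for some selection, each $f_i(x,u)$ depends on $x$ only through the components $x_j$ with $j\to i$. No continuity is required. Let $L^G_{ij}=1$ if $j\to i$, and $L^G_{ij}=0$ otherwise.

We define equivalence relations $\sim_i^t$ on $\Sigma_i$. The relation $\sim^0_i$ has a single class. The relation $\sim_j^{t+1}$ is generated by the pairs $e=\{\sigma,\tau\}\subseteq\Sigma_j$ such that

$$j\to i\ \text{ and }\ \sigma\sim_i^t\tau\qquad\text{for some }i\in I_e. \tag{12}$$

By induction, $\sim_i^{t+1}$ refines $\sim_i^t$. Each change increases the total number of classes, so the relations are constant from $t^*=\sum_i(|\Sigma_i|-1)$ on. Their limits $\sim_i$ can thus be computed in polynomial time.

**Theorem 11.** *For a decomposition and a graph $G$, the following are equivalent:*

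1. *no system with graph $G$ satisfying Assumption 1 has a conflict, whatever the dimensions $n_i$;*
2. *every $\sim_i$ is the equality relation;*
3. *$\lambda^*(L^G)=0$.*

*If they fail, there is a conflict with $\mathcal X=[0,1]^n$ and two intervals per coordinate.*

*Proof.* $(2\Rightarrow1)$ Fix safety controllers with nonempty domains. Say that a configuration has *level $t$* if $x_i^\sigma=x_i^\tau$ whenever $\sigma\sim_i^t\tau$. By statement 2, every configuration has level $t^*$.

Take a configuration of level $t+1$ and a pair $e=\{\sigma,\tau\}$ with $\sigma\sim_i^t\tau$. The two completions agree at every $j$ with $j\to i$. This follows from (12) if $j\in I_e$, and from (5) otherwise. Hence $f_i$ takes the same value on them.

Let $d_i$ be $0$ within the classes of $\sim_i^t$ and a large constant between classes. Since $\mathcal V$ is finite, Lemma 5 applies and gives a configuration of level $t$. By induction there is one of level $0$, and it defines a point of $\mathcal D_c$.

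$(2\Rightarrow3)$ For a pair $e=\{\sigma,\tau\}\subseteq\Sigma_i$, let $t_i(e)$ be the largest $t$ with $\sigma\sim_i^t\tau$. For $0<\varepsilon<1$, the formula $d_i(e)=\varepsilon^{t_i(e)}$ defines an ultrametric. By (12), $t_j(e)\geq t_i(e)+1$ whenever $i,j\in I_e$ and $j\to i$. Thus (4) holds for $L^G$ with $\lambda=|I|\varepsilon$, which is arbitrarily small.

For the remaining implications, suppose that statement 2 fails. Let $\Omega\neq\emptyset$ be the set of $(i,e)$ such that the two elements of $e$ are equivalent under $\sim_i$. Let $(j,g)\in\Omega$. Since the limit is a fixed point of (12), the two elements of $g$ are joined by a simple path in $\Sigma_j$ with the following property: for each edge $e$ of the path, there is an $i$ with $j\to i$ and $(i,e)\in\Omega$. Choose one such $(i,e)$ per edge, and call the resulting set $R(j,g)$.

*Statement 3 fails.* Let metrics satisfy (4) for $L^G$, and let $(j,g)$ maximize $d_j(g)$ over $\Omega$. Then

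$$d_j(g)\le\sum_{(i,e)\in R(j,g)}d_j(e)\le\lambda\sum_{(i,e)\in R(j,g)}d_i(e)\le(m-1)\lambda\,d_j(g).$$

Hence $\lambda^*(L^G)\geq1/(m-1)$.

*Statement 1 fails.* We use a parity contradiction in the manner of Tseitin [15]. Give component $i$ a coordinate $x_{i,e}$ for each $(i,e)\in\Omega$, or a single coordinate with next value $0$ if there is none. Partition $[0,1]$ into $[0,\frac12)$ and $[\frac12,1]$. Write $[\xi]=1$ if $\xi\geq\frac12$ and $[\xi]=0$ otherwise. With all sums taken modulo $2$, define

$$f_{i,e}(x)=\sum_{(j,g):\ (i,e)\in R(j,g)}[x_{j,g}]\in\{0,1\},\qquad Q(x)=\sum_{(i,e)\in\Omega}[x_{i,e}]\,\partial e.$$

This system has graph $G$ and takes its values in $\mathcal X$. Since $\sum_{(i,e)\in R(j,g)}\partial e=\partial g$ modulo $2$, we have $Q(f(x))=Q(x)$. Also $\sum_\sigma Q_\sigma=0$.

If $\sigma\in e$, then $f_{i,e}$ depends only on components in $I_e\subseteq I_\sigma$ and is constant on each cell of $S_\sigma$. The symbolic transitions of $S_\sigma$ therefore preserve $Q_\sigma$, and each nonempty level set of $Q_\sigma$ is the domain of a safety controller. Choose $\sigma_0$ with $Q_{\sigma_0}\not\equiv0$. The domains $\{Q_{\sigma_0}=1\}$ and $\{Q_\sigma=0\}$, $\sigma\neq\sigma_0$, form a conflict. ∎

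## V. Complexity

By homogeneity, $\lambda^*(L)<1$ holds if and only if there are numbers $d_i(e)\geq0$ satisfying the triangle inequalities and

$$1+\sum_{j\in I_e}L_{ij}d_j(e)\le d_i(e)\qquad\text{for all }e\text{ and }i\in I_e.$$

This linear program has $\mathcal O(\sum_i|\Sigma_i|^2)$ variables and $\mathcal O(\sum_i|\Sigma_i|^3)$ constraints. It does not depend on the grid.

When it is feasible, $\mathcal X$ is bounded and the local domains are nonempty, the proof of Theorem 6 computes a point of $\mathcal D_c$. By (8), for fixed metrics the number of rounds is logarithmic in $1/h$. A round takes one controller evaluation and one reachable set computation per subsystem, plus $\mathcal O(\sum_in_i|\Sigma_i|^2)$ arithmetic operations. The composed abstraction is never built.

Just above the threshold, the problem is hard.

**Proposition 12.** *Fix a rational $\eta>1$. Given the transition tables of finite subsystems, deciding whether the composition of their maximal controllers has a nonempty domain is NP-complete. This holds even under Assumption 1 for monotone piecewise affine systems with overlap gain $\eta$, scalar components, at most three cells per component, $|I_\sigma|\le4$, and nonempty local domains.*

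*Proof.* The maximal controllers are computable in polynomial time from the tables, and a global cell is a certificate. So the problem is in NP.

For hardness, we reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [16]. For each vertex $v$ and hyperedge $c$, define

$$z_v^+=\mathrm{sat}(\eta z_v),\qquad y_c^+=\sum_{v\in c}\mathrm{sat}(\eta z_v).$$

All safe intervals are $[-1,1]$, and we use interval hulls. Each $y_c$ has one cell. Each $z_v$ has the cells $[-1,-1/\eta]$, $(-1/\eta,1/\eta)$ and $[1/\eta,1]$. Subsystem $v$ models and controls $z_v$. Subsystem $c$ controls $y_c$ and also models $z_v$ for $v\in c$.

The overlaps contain only components $z_v$, on which the gain matrix is $\eta\,\mathrm{Id}$. Hence $\lambda^*=\eta$. The maximal domain of subsystem $v$ is $[-1,1]$. That of subsystem $c$ contains the states whose three $z_v$ lie in outer cells, not all of the same sign. All local domains are thus nonempty, and a proper 2-coloring gives a point of $\mathcal D_c$.

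Conversely, if $\mathcal D_c\neq\emptyset$, it contains a cell and hence a point with all $z_v\neq0$. The trajectory from this point stays in $\mathcal X$, and each $z_v$ reaches $\pm1$ in finite time. The constraints $|y_c|\le1$ then show that these signs form a proper 2-coloring. ∎

## VI. Illustration

**Case 1: the circular building.** The temperature model of [1] is

$$T_i^+=T_i+\alpha(T_{i+1}+T_{i-1}-2T_i)+\beta(T_e-T_i)+\gamma(T_h-T_i)u_i,$$

with $\alpha=0.45$, $\beta=0.045$, $\gamma=0.09$ and $u_i\in[0,0.6]$. It has gains $L_{ii}=0.055$ and $L_{i,i\pm1}=0.45$, so $\rho(L)=0.955$. By Proposition 8 and Theorem 6, no conflict occurs under Assumption 1, for any number of rooms and any decomposition.

More generally, take $L_{ii}=a$ and $L_{i,i\pm1}=b$ in the circular case. The largest overlaps are arcs of $2r$ components, so

$$\lambda^*(L)=a+2b\cos\frac{\pi}{2r+1}.$$

For the decomposition of [1], where $r=1$, and for $N\geq6$, the threshold is $a+b=1$. The small-gain condition for the whole ring would instead require $a+2b<1$.

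**Case 2: the triangle inequalities cannot be dropped.** Take three subsystems and six components $a_k,b_k\in[-1,1]$, with indices modulo $3$. Subsystem $k$ models every component except $a_k$, controls $a_{k+1}$ and $b_k$, and has the input $u_k\in\{-1,1\}$. For $\{k,l,p\}=\{1,2,3\}$, let

$$b_k^+=a_k,\qquad a_k^+=\mathrm{sat}(4b_l+u_l)\,\mathrm{sat}(4b_p+u_p).$$

Use interval hulls and the cells $[-1,-\frac12]$, $(-\frac12,0)$, $[0,\frac12)$ and $[\frac12,1]$. The overlap of subsystems $l$ and $p$ is $\{a_k,b_1,b_2,b_3\}$. It contains no dependency cycle, so $\rho_2=0$.

Let $\mathcal D_k$ require that $a_l,a_p$ lie in opposite outer cells, and likewise $b_l,b_p$. Choose $u_k=1$ if $b_k\geq0$ and $u_k=-1$ otherwise. Whatever the other inputs,

$$a_l^+=u_k\,\mathrm{sgn}(b_p),\qquad a_p^+=u_k\,\mathrm{sgn}(b_l),\qquad(b_l^+,b_p^+)=(a_l,a_p),$$

so (2) holds. Three signs cannot be pairwise opposite, hence $\mathcal D_c=\emptyset$. Small gain on each overlap separately is thus insufficient, even for a Lipschitz system on a compact safe set.

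**Case 3: exact reachable sets can create a conflict.** With indices modulo $3$ and $\theta(a)=\mathrm{sat}(2a)$, let

$$a_k^+=\theta(a_{k-1}),\qquad c_k^+=\theta(a_k)\,\theta(a_{k+1}).$$

The safe interval of $a_k$ is $[-1,1]$, with the cells of Case 2. That of $c_k$ is the single cell $[-1,-\frac12]$. Subsystem $k$ controls $a_k,c_k$ and also models $a_{k+1},c_{k-1}$. No subsystem contains a dependency cycle, so $\lambda^*=0$ by Proposition 8. Interval over-approximations therefore give no conflict.

Now take $\overline F=F$, and let $\mathcal D_k$ require that $a_k,a_{k+1}$ lie in opposite outer cells. From such a state, $c_k^+=-1$, $|a_{k+1}^+|=1$ and $c_{k-1}^+=a_k^+a_{k+1}^+$. The value $a_k^+$ ranges over $[-1,1]$, because $a_{k-1}$ is not modeled. So $B_k$ is nonempty, and its points satisfy $a_k^+a_{k+1}^+\le-\frac12$, which places them in $\mathcal D_k$. Thus (2) holds, and again $\mathcal D_c=\emptyset$.

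## VII. Conclusion

For box-shaped safe sets, grids and interval over-approximations, an overlap gain below one guarantees that successful local syntheses compose into a nonempty controller. The constant one cannot be increased for any decomposition and gain pattern if unbounded grids are allowed. In the acyclic and circular cases, the same holds with finite grids. For possibly discontinuous dynamics on a given graph, the exact condition is that the overlap gain be zero.

Two cases remain open. One is the critical value $\lambda^*(L)=1$. The other is the exact threshold for Lipschitz systems on compact safe sets when $\rho_2(L)\le1<\lambda^*(L)$. Case 2 shows that conflicts can occur in this range, but we have not shown that they occur for every such $L$.
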